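\documentclass[11pt,a4paper]{article}

\usepackage[comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\A}{\mathscr A}
\newcommand{\B}{\mathscr B}
\newcommand{\C}{\mathscr C}
\newcommand{\D}{\mathscr D}
\newcommand{\Y}{\mathscr Y}
\newcommand{\PP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ARI}{{\rm ARI}}
\newcommand{\ARD}{{\rm ARD}}
\newcommand{\RD}{{\rm RD}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Undecidability of lower bounds for the adjusted Rand indices\\ of several clusterings of given sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent The adjusted Rand index (ARI) is the standard measure of agreement between clusterings, and sharp bounds are needed to interpret its values. Here it is shown that, when several clusterings are compared, such bounds cannot in general be determined exactly. There is a fixed linear combination of the pairwise ARIs of a fixed number of clusterings for which no algorithm can decide, from the numbers of clusters, whether its minimum lies below a fixed threshold. The same holds if the numbers of clusters are fixed and the coefficients vary. The corresponding problems for the unadjusted Rand index and for the population ARI are decidable. The proof starts from the fact that the ARI is a positive semidefinite kernel, which also gives the exact minimum $-1/(m-1)$ for the average ARI of $m\geq3$ clusterings.
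\end{abstract}

\newpage

\section{Introduction}

The agreement between two clusterings of the same objects is most often reported through the adjusted Rand index (ARI). It descends from the index of \cite{R71}, the proportion of object pairs on which the clusterings agree. \cite{MA84} proposed a correction for chance that depends only on the relative frequencies in the contingency table, and \cite{HA85} replaced it with the exact finite-sample correction in use today.

The range of the ARI has been studied ever since. \cite{HA85} asked for its maximum under given marginals, a problem treated numerically by \cite{SHB15} and solved for $2\times2$ tables by \cite{Ch21b}. For the other end of the range, \cite{CR23} asked for the minimum over two clusterings with given numbers of clusters and an arbitrary number of objects. They proposed an explicit formula, together with a small extremal configuration. That formula does not hold for all sizes (see Section~\ref{sec:ex}), and it is not used here, but their formulation of the problem is the starting point of this paper.

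Most applications involve more than two clusterings. Competing methods are compared through differences of ARIs against a reference, the diversity of a cluster ensemble is measured by averages of ARIs \citep{HKT06}, and consensus clusterings are obtained by optimizing weighted sums of ARIs \citep{FI09}. Each of these quantities is a linear combination of pairwise ARIs, and its range is needed to normalize it. Moreover, the minima of all such combinations describe the closed convex hull of the attainable ARI matrices; see \cite{HK19} for attainability questions about measures of concordance. One would therefore like a formula for these minima in terms of the numbers of clusters, or at least a bound on the number of objects that have to be examined.

The main contribution of this paper is to prove that neither exists. Every Diophantine equation can be translated into the question of whether such a minimum lies below a threshold, even though the problem has no constraint other than the numbers of clusters. The cause is the finite-sample correction for chance: the same question is decidable for the Rand index and for the index of \cite{MA84}.

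The closest earlier results come from other fields. Reductions from Hilbert's tenth problem were used by \cite{IR95} and \cite{HN11} to prove that linear inequalities between numbers and densities of graph homomorphisms are undecidable, and the general plan of penalizing all configurations except those that encode integers follows the latter paper. A recent preprint (arXiv:2612.24918) obtains undecidability for linear information inequalities. The present setting is more restricted, since only pairs of objects and pairs of clusterings are inspected, products of indices are not available, and the joint contingency table has given dimensions.

The results are stated in Section~\ref{sec:not}. Section~\ref{sec:ex} contains two examples, and the proofs are given in Section~\ref{sec:proofs}.

\section{Notation and main result}\label{sec:not}

A clustering is a partition of a set of $n$ objects into non-empty clusters, and its size is the number of clusters. All sizes are assumed to lie between $2$ and $n-1$, which excludes the two trivial clusterings. Write $N=\binom n2$ and $\eps=1/n$. Probabilities, expectations and variances refer to a pair of distinct objects chosen uniformly at random.

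For a clustering $\C$, let $K_\C$ be the function on pairs that equals 1 if $\C$ joins the two objects in one cluster and 0 if it separates them. Put $u_\C=1-\mathbb EK_\C$ and $s_\C=1-2u_\C\in(-1,1)$. The Rand distance is $\RD(\C,\D)=\mathbb E|K_\C-K_\D|$ and the Rand index is $1-\RD$. The ARI is $1-\ARD$, where
\begin{equation}\label{eq:ard}
\ARD(\C,\D)=\frac{\RD(\C,\D)}{u_\C+u_\D-2u_\C u_\D}
\end{equation}
is the adjusted Rand distance \citep{Ch21a}. The population ARI of a table of probabilities is defined by the same expression, with the two objects drawn independently. Evaluated at the observed relative frequencies, it is the index of \cite{MA84}.

A \emph{weighted index} of $m$ clusterings of the same objects is an expression
$$w_0+\sum_{1\leq i<j\leq m}w_{ij}\,\ARI(\C_i,\C_j)$$
with rational weights $\mathbf w=(w_0,w_{ij})$. Given sizes $\mathbf r=(r_1,\dots,r_m)$, let $M(\mathbf w;\mathbf r)$ be its infimum over all clusterings of these sizes, with any number of objects. Thus $M(\mathbf w;\mathbf r)\geq0$ means that $-w_0$ is a valid lower bound for the weighted sum of ARIs. Recall that a set of integers is recursively enumerable if some algorithm lists its elements.

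\begin{theorem}\label{thm1}
Let $E$ be a recursively enumerable set. There are an integer $m$, integer weights $\mathbf w(z)$ and sizes $\mathbf r(z)$ such that, for every integer $z\geq3$,
$$M(\mathbf w(z);\mathbf r(z))<0\ \text{ if }z\in E,\qquad M(\mathbf w(z);\mathbf r(z))=0\ \text{ if }z\notin E.$$
They can be chosen in either of the following ways:
\begin{itemize}
\item[(a)] the weights do not depend on $z$, and the sizes are polynomials in $z$;
\item[(b)] the sizes do not depend on $z$, and the weights are polynomials in $z$ of degree at most two.
\end{itemize}
For $z\in E$ the infimum is attained, and negative values occur for infinitely many $n$.
\end{theorem}

Take for $E$ an undecidable set, such as the halting set. Part (a) gives a single weighted index for which no algorithm determines the sign of the minimum from the sizes. This rules out any formula that can be evaluated exactly. It also shows that the number of objects in a smallest minimizer is not bounded by any computable function of the sizes, since otherwise a finite search would decide $E$. Part (b) gives a single list of sizes for which the validity of linear inequalities between ARIs is undecidable. In both cases the violations persist for arbitrarily large $n$, so they cannot be removed by discarding small data sets.

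The proof exploits a family of bounds that do always hold.

\begin{theorem}\label{thm2}
The matrix $\big(\ARI(\C_i,\C_j)\big)_{i,j=1}^m$ is positive semidefinite, and $\ARD^{1/2}$ is a Euclidean metric on the nontrivial clusterings of a set. The average of the $\binom m2$ pairwise ARIs is at least $-1/(m-1)$, and for every $m\geq3$ this value is attained by clusterings of size two.
\end{theorem}

Theorem~\ref{thm2} is in the spirit of the results of \cite{GL86} on similarity coefficients for binary data. A related metric on clusterings is the arccosine of the correlation between $K_\C$ and $K_\D$, studied by \cite{GTP21}.

The last result delimits Theorem~\ref{thm1}.

\begin{theorem}\label{thm3}
If the ARI is replaced with the Rand index or with the population ARI, then it is decidable from $\mathbf w$ and $\mathbf r$ whether $M(\mathbf w;\mathbf r)\geq0$. For the ARI itself, $M(\mathbf w;\mathbf r)$ can be computed to within any prescribed positive error.
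\end{theorem}

So the obstruction concerns exact bounds. It should also be noted that the number $m$ in Theorem~\ref{thm1} is very large and that the weights have both signs. The theorem makes no claim about small $m$ or about nonnegative weights.

\section{Examples}\label{sec:ex}

\subsection{A synthetic data example}

The number of objects plays a delicate role already for two clusterings. For sizes $5$ and $5$, the formula in \cite{CR23} gives $-5/13\simeq-0.385$, the ARI of the table whose first row and first column consist of ones and whose other entries are zero. If one more object is put in the corner cell, then each clustering joins 15 of the 45 pairs and one pair is joined by both. The ARI becomes $(1-5)/(15-5)=-0.4$, which is lower.

For three clusterings, divide the objects into three equal groups, and let $\C_i$ have the $i$th group as one cluster and its complement as the other. By (\ref{eq:ard}), each pairwise ARI equals $(n-9)/(10n-18)$. For $n=3$ this is $-1/2$, the bound in Theorem~\ref{thm2}. It vanishes for $n=9$, and it tends to the population value $1/10$. Thus the ARI distinguishes tables with identical relative frequencies. The proof of Theorem~\ref{thm1} uses this sensitivity to recognize clusters with exactly one object, which then serve as the unit of arithmetic.

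\subsection{A real data example}

For the yeast data, \cite{FBM14} report that two mixture model clusterings have ARIs of $0.81$ and $0.56$ against the true classification; the same comparison is discussed in \cite{CR23}. By Theorem~\ref{thm2}, the $3\times3$ matrix of ARIs has a nonnegative determinant. Taking the reported figures as exact, the ARI between the two fitted clusterings therefore differs from $0.81\times0.56$ by at most $\{(1-0.81^2)(1-0.56^2)\}^{1/2}$, so it lies in $[-0.033,0.940]$. In the same way, two clusterings that both reach $0.9$ against a reference must reach $0.62$ against each other. Such deductions need no access to the data. Theorem~\ref{thm1} shows that, for large collections of clusterings, no algorithm recognizes all the valid ones.

\section{Proofs}\label{sec:proofs}

We begin with Theorem~\ref{thm2}, because its proof provides the main tool.

\begin{proof}[Proof of Theorem \ref{thm2}]
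The denominator in (\ref{eq:ard}) equals $(1-s_\C s_\D)/2$, and it exceeds the numerator by $2\Cov(K_\C,K_\D)$. Put $\xi_\C=2(K_\C-\mathbb EK_\C)$, $\kappa(s)=(1,s,s^2,\dots)\in\ell^2$ and $\phi(\C)=\xi_\C\otimes\kappa(s_\C)$. Then
$$\ARI(\C,\D)=\frac{4\Cov(K_\C,K_\D)}{1-s_\C s_\D}=\langle\phi(\C),\phi(\D)\rangle.$$
So the ARI matrix is a Gram matrix of unit vectors, and $2\ARD(\C,\D)=\|\phi(\C)-\phi(\D)\|^2$. The bound on the average is the inequality $\|\sum_i\phi(\C_i)\|^2\geq0$. For equality, take $n=m$ and let $\C_i$ separate the $i$th object from the rest. All the $s_{\C_i}$ coincide and each pair is separated exactly twice, so $\sum_i\phi(\C_i)=0$.
\end{proof}

A \emph{relation} is a formal combination $R=\sum_ic_i\C_i$ with integer coefficients of sum zero. Its \emph{penalty} is the nonnegative weighted index
\begin{equation}\label{eq:Q}
Q(R)=\sum_{i,j}c_ic_j\ARI(\C_i,\C_j)=\Big\|\sum_ic_i\phi(\C_i)\Big\|^2=4\sum_{l\geq0}\Var\Big(\sum_ic_is_i^lK_i\Big),
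\end{equation}
where a subscript $i$ stands for $\C_i$. Suppose that the $c_i$ are fixed and that all the $\C_i$ are within Rand distance $D\to0$ of a clustering $\C_0$, with $s_0$ bounded away from $\pm1$. With $\kappa_i=\kappa(s_i)$ we have
$$\sum_ic_i\phi(\C_i)=\Big(\sum_ic_i\xi_i\Big)\otimes\kappa_0+\sum_ic_i(\xi_i-\xi_0)\otimes(\kappa_i-\kappa_0)+\xi_0\otimes\sum_ic_i\kappa_i.$$
Since $\|\xi_i-\xi_0\|\leq2D^{1/2}$ and $|s_i-s_0|\leq2D$, it follows that
\begin{equation}\label{eq:exp}
Q(R)^{1/2}=\left\{\frac{\Var(\sum_ic_iK_i)}{u_0(1-u_0)}\right\}^{1/2}+O\Big(D^{3/2}+\Big|\sum_ic_is_i\Big|\Big).
\end{equation}

Two elementary facts will be used repeatedly. First, an integer-valued function $Z$ on pairs satisfies $\Var Z\geq\mathbb P(Z=t)\mathbb P(Z\neq t)$ for every $t$; in particular, $\Var Z\geq N^{-2}$ unless $Z$ is constant. Second, call two objects \emph{twins} if all the clusterings under consideration join them. If the product of the sizes is $b$, then twins exist for $n>b$, and they make up a proportion at least $1/(2b)$ of the pairs for $n\geq2b$. For any relation, $\sum_ic_iK_i$ vanishes on twins.

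The plan for Theorem~\ref{thm1} is as follows. Lemmas~\ref{lem1}--\ref{lem3} describe the clusterings that satisfy certain identities $\sum_ic_iK_i=0$. Lemmas~\ref{lem4} and~\ref{lem5} build a weighted index that is negative only at one kind of configuration, and then only by an amount of order $n^{-4}$. Finally, penalties are added that outweigh this amount unless some cluster cardinalities solve a Diophantine equation.

\begin{lemma}\label{lem1}
If $K_\C-K_{\C'}=K_\D-K_{\D'}$, then every cluster of $\D$ that is not a cluster of $\D'$ is a cluster of $\C$.
\end{lemma}

\begin{proof}
Let $S$ be such a cluster, and suppose first that $\D'$ splits it. The pairs in $S$ that $\D'$ separates are joined by $\C$ and separated by $\C'$. They connect $S$, so $S$ lies within a cluster of $\C$. If that cluster contained some $x\notin S$, then the identity $K_\C-K_\D=K_{\C'}-K_{\D'}$ would force $\C'$ to join $x$ to all of $S$, which is impossible.

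Otherwise $S$ is properly contained in a cluster $S'$ of $\D'$. By the first case with the primes exchanged, $S'$ is a cluster of $\C'$. So $K_\C-K_\D=K_{\C'}-K_{\D'}$ vanishes on all pairs that meet $S'$, and $S$ is a cluster of $\C$.
\end{proof}

We shall use families of clusterings labelled by the partitions $P$ of a set of \emph{indices} $\{1,\dots,k\}$. Here $P$ ranges over a set $\PP$ of one of two kinds: the set of all partitions, with $k\geq6$, or the set $\PP_q$ of partitions into six classes of cardinalities $q+1,\dots,q+6$, with $q\geq5$ and $k=6q+21$. In the second case, class $i$ is the one of cardinality $q+i$. For $a\neq b$, let $\chi_{ab}(P)$ be 1 if $a$ and $b$ share a class of $P$, and 0 otherwise. Let $W$ be the space of functions on $\PP$ spanned by the constants and the $\chi_{ab}$.

Every partition of six indices is the restriction of a member of $\PP$. Hence two functions $\chi_{ab}$ with different index pairs take all four combinations of values, and three take all eight unless their index pairs form a triangle.

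For $\PP_q$, the next lemma is a simple relative of the theorem that Boolean functions of low degree on a multislice depend on few coordinates \citep{FOW22}.

\begin{lemma}\label{lem2}
The only $\{0,1\}$-valued functions in $W$ are $0$, $1$, $\chi_{ab}$ and $1-\chi_{ab}$. Moreover, $\sum_{a<b}t_{ab}\chi_{ab}$ is constant on $\PP_q$ only if all the $t_{ab}$ are equal.
\end{lemma}

\begin{proof}
For the set of all partitions, replace the function $\psi$ with $1-\psi$ if necessary, so that it vanishes at the partition into singletons. Merging two indices shows that each coefficient is 0 or 1, and merging all of them shows that at most one is 1.

On $\PP_q$ the sum of all the $\chi_{ab}$ is a nonzero constant, so we can write $\psi=\sum_{a<b}t_{ab}\chi_{ab}$, with $t$ symmetric. Suppose that $\psi$ is $\{0,1\}$-valued or constant. Fix $a\neq b$, and put $v_c=t_{bc}-t_{ac}$ for $c\neq a,b$. Exchanging $a$ and $b$ between classes $i\neq j$ shows that
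$$\sum_{c\in S}v_c-\sum_{c\in S'}v_c\in\{-1,0,1\}$$
for all disjoint sets $S,S'$ of cardinalities $q+i-1$ and $q+j-1$ that avoid $a,b$. Changing one element of $S$ shows that the differences $v_c-v_{c'}$ are integers. There cannot be two disjoint pairs of indices with unequal values of $v$, since exchanging both between $S$ and $S'$ could change the expression by at least 4. So all the $v_c$ but at most one have a common value $v$. Avoiding the exception and taking $i-j=1,2$ gives $v,2v\in\{-1,0,1\}$, whence $v=0$. Thus any two rows of $t$ differ in at most one of their common off-diagonal positions.

If $t_{ac}\neq t_{ad}$, then rows $c$ and $d$ agree elsewhere, so every row $b\notin\{a,c,d\}$ differs from row $a$ at $c$ or at $d$. Hence no row contains two disjoint pairs of unequal entries, and each row is constant apart from at most one entry. These constants coincide. Two different exceptional pairs $\{a,c\}$ and $\{b,d\}$ would be disjoint, and would make rows $a$ and $b$ differ twice. So $t$ is constant apart from at most one pair, which gives both assertions.
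\end{proof}

Let $(\C_P)_{P\in\PP}$ be partitions of a finite set. The \emph{pattern} of two elements $x,y$ is the function $P\mapsto K_{\C_P}(x,y)$. Suppose that all patterns belong to $W$. The classes of twins will be called \emph{atoms}. Two different atoms are \emph{linked} if their pattern is not 0, in which case it is $\chi_{ab}$ or $1-\chi_{ab}$ for some index pair $\{a,b\}$. The links divide the atoms into connected \emph{components}, and a component \emph{involves} the indices that occur in its links. Each cluster lies within a component, and the restriction of $\C_P$ to a component depends only on the restriction of $P$ to the indices involved. A set of at least three atoms is a \emph{frame} if its atoms can be labelled with distinct indices so that those labelled $a$ and $b$ have pattern $\chi_{ab}$. Then $\C_P$ groups these atoms exactly as $P$ groups their labels.

\begin{lemma}\label{lem3}
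A component that involves more than three indices is a frame.
\end{lemma}

\begin{proof}
We first prove a triangle rule: if two links at an atom have different index pairs, then the patterns of the resulting triangle are $\chi_{ab},\chi_{ac},\chi_{bc}$ for some $a,b,c$. By transitivity, it never happens that exactly two of the three patterns equal 1. The first two take all combinations of values, so the third is not 0 and has a new index pair. The three index pairs must then form a triangle. If one, two or three of the patterns were complemented, then exactly two would equal 1 when $a,b,c$ occupy one, three or two classes of $P$, respectively. This proves the rule.

By connectedness, the component has two adjacent links with different index pairs, so it contains a frame. Let $\{x_a\colon a\in S\}$ be a frame of maximum cardinality in it, and let $y$ be another atom, linked to some $x_a$. As $|S|\geq3$, the rule shows that this link is not complemented. By transitivity, $y$ is then linked to every $x_b$, and none of these links is complemented. Let $T_b$ be their index pairs.

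If $T_a=\{a,b\}$ with $b\in S$, the rule forces $T_b=\{a,b\}$. For a third index $c\in S$ it then gives both $T_c=\{b,c\}$ and $T_c=\{a,c\}$, a contradiction. Hence $T_b=T_a\triangle\{a,b\}$ for all distinct $a,b\in S$, so $T=T_a\triangle\{a\}$ does not depend on $a$. If $|T|=1$, its element lies outside $S$ and $y$ enlarges the frame. Therefore $|T|=3$ and $S=T$.

So if $|S|\geq4$ there is no such $y$, and the frame is the whole component. If $|S|=3$, every atom linked to a frame on $S$ is linked to it through indices in $S$, and itself lies in a frame on $S$. By connectedness, the component would then involve only three indices.
\end{proof}

Now take $\PP=\PP_q$, where $q$ is a sufficiently large constant. Put $\alpha_i=(q+i)/k$, $\alpha=\alpha_1$ and $p=\sum_i\alpha_i^2\geq1/6$, and let $\pi$ be the mean of $\chi_{ab}$ over $\PP_q$. Then $p=\pi+(1-\pi)/k$, and $\alpha$, $p$ and $\pi$ tend to $1/6$ as $q\to\infty$.

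Consider clusterings $\A_P$, $P\in\PP_q$, of size six. Once their clusters are numbered, each object has a label vector in $\{1,\dots,6\}^{\PP_q}$. Let $\nu$ be the distribution of these vectors. The \emph{standard vector} of an index $a$ records the class of $a$ in each $P$, and $\nu^*$ is the uniform distribution on the $k$ standard vectors. Let $\Delta$ be the minimum of $\|\nu-\nu^*\|_1$ over all numberings. Either $\Delta\geq\eps/k$, or $\Delta=0$ and the objects form $k$ equal blocks that $\A_P$ groups according to $P$.

Let $Q_0$ be the sum of $Q(\sum_Pc_P\A_P)$ as $c$ ranges over an integer basis of $W^\perp$, and let
$$H=\Big\||\PP_q|^{-1}\sum_P\phi(\A_P)\Big\|^2$$
be the mean of $\ARI(\A_P,\A_{P'})$ over all ordered pairs $(P,P')$. If $\Delta=0$, every $\A_P$ separates a proportion $u=(1-p)/(1-\eps)$ of the pairs, and the mean Rand distance is $2\pi u$. Hence $Q_0=0$ and $H=1-\pi/(1-u)=H^*-\rho h(\eps)$, where
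$$H^*=1-\frac\pi p\leq\frac6k,\qquad\rho=\frac{\pi(1-p)}{p^2},\qquad h(\eps)=\frac{\eps}{1-\eps/p}.$$

\begin{lemma}\label{lem4}
There is $\delta>0$ with the following property. For every $\Lambda>0$ there is an integer $L$ such that the weighted index $F_0=(LQ_0+H-H^*)/\rho$ satisfies
$$F_0\geq-h(\eps)+\min\{\delta,\Lambda\Delta^2\}$$
for all large $n$, with equality if $\Delta=0$.
\end{lemma}

\begin{proof}
\emph{Step 1: along any sequence with $n\to\infty$, $Q_0\to0$ and $\limsup H\leq H^*$, we have $\Delta\to0$.}

Use a subscript $P$ for $\A_P$, and put $o_P=u_P/(1-u_P)$. Note that $u_P\leq5/6+o(1)$, although $u_P$ may tend to zero. Passing to a subsequence, assume that $\nu$ converges and that all the ratios $o_P/o_{P'}$ converge in $[0,\infty]$. Divide $\PP_q$ into groups, with $P$ and $P'$ in the same group when their ratio tends to 1, and let $u_I$ be one of the values $u_P$ in the group $I$.

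The cosine of the angle between $\kappa(s_P)$ and $\kappa(s_{P'})$ is $2(o_Po_{P'})^{1/2}/(o_P+o_{P'})$. It tends to 1 within a group. Between groups, the limiting matrix of cosines is block diagonal, and its blocks are rescaled Cauchy matrices with distinct positive nodes, so it is positive definite. Therefore $Q_0\to0$ implies
$$\Var\Big\{\sum_{P\in I}c_P(1-K_P)\Big\}=o(u_I)$$
for every group $I$ and every basis vector $c$. The sum is an integer and vanishes on twins. So, outside a proportion $o(u_I)$ of exceptional pairs, the function $P\mapsto1_I(P)\{1-K_P(x,y)\}$ belongs to $W$. Averaging over pairs and dividing by $u_I$ gives $1_I\in W$.

Suppose that there are several groups. By Lemma~\ref{lem2} there are two, with indicators $\chi_{ab}$ and $1-\chi_{ab}$, and the only $\{0,1\}$-valued members of $W$ supported in a group $I$ are 0 and $1_I$. The Rand distances within $I$ are then $o(u_I)$, so the unit vectors $\phi(\A_P)$ of a group differ by $o(1)$. This gives $H\geq(1-2\pi)^2-o(1)$, which contradicts $H^*\leq6/k$ for large $q$.

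So there is one group; write $u=u_I$. For a non-exceptional pair, let $\theta$ be the proportion of the $\A_P$ that separate it, and put $\theta=0$ on exceptional pairs. Then
$$\theta\in\{0,\pi,1-\pi,1\},\qquad\mathbb E\theta=u+o(u),\qquad H=\frac{\Var\theta}{u(1-u)}+o(1).$$
Let $\omega$ be the probability that $\theta$ differs from its most frequent value, so that $\Var\theta\geq\pi^2\omega/4$. If that value were 0 or 1, then $u(1-u)\leq\omega+o(u)$ and $H\geq\pi^2/4-o(1)$, again a contradiction. Hence $\mathbb P(\theta\in\{0,1\})\leq\omega\leq6/(k\pi^2)+o(1)$.

All the patterns between vectors in the support of $\lim\nu$ lie in $W$, so Lemma~\ref{lem3} applies to this support. Two independent draws from $\lim\nu$ coincide, or fall in different components, with probability at most $6/(k\pi^2)$. For large $q$, the heaviest component thus has mass at least $1/2$ and more than $6^5$ atoms. A component involving at most three indices carries at most five different partitions, and so has at most $6^5$ atoms. The heaviest component is therefore a frame. It occupies all six clusters for some $P$, so there is no other component.

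Let $\nu_a$ be the limiting mass of the atom labelled $a$, or zero if there is none. The $u_P$ have a common limit, so $\sum_{a<b}\nu_a\nu_b\chi_{ab}$ is constant. By Lemma~\ref{lem2} all the products $\nu_a\nu_b$ are equal. Some are positive, so $\nu_a=1/k$ for every $a$, and $\Delta\to0$.

\emph{Step 2: for small $\Delta$ and large $n$, both $\Delta^2$ and $|H-H^*+\rho h(\eps)|$ are $O(Q_0)$.}

Use a numbering that attains $\Delta$. Let $\beta$ be the mass of the nonstandard vectors, and let $1/k+x_a$ be that of the standard vector of $a$. Each nonstandard vector has a pattern outside $W$ with some standard vector. Otherwise it would form with them a component with $k+1$ atoms, contrary to Lemma~\ref{lem3}. So a proportion at least $\beta/k$ of the pairs have $\sum_Pc_PK_P\neq0$ for some basis vector $c$. Comparing with twins, the terms $l=0$ in (\ref{eq:Q}) give $\beta=O(Q_0)$.

Let $t_P$ be $s_P$ minus its mean over $\PP_q$. The terms $l=0,1$ give
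$$Q_0\geq2\sum_c\Var\Big\{\sum_Pc_Pt_P(1-K_P)\Big\}.$$
The right side is a quadratic form in $t$ whose coefficients are continuous in $(\nu,\eps)$. Suppose that, at $(\nu^*,0)$, it vanishes for some $t$. Each sum is zero on twins, hence everywhere, so $t(1-\chi_{ab})\in W$ for all $a\neq b$. The functions $1-\chi_{ab}$ span $W$, so $tW\subseteq W$. The indicator of a level set $I$ of $t$ is a polynomial in $t$, so also $1_IW\subseteq W$. If $I\neq\PP_q$, then $1_I$ is $\chi_{ab}$ or $1-\chi_{ab}$, and its product with another $\chi_{a'b'}$ contradicts Lemma~\ref{lem2}. The form is thus positive definite on functions of mean zero, and by continuity $\|t\|^2=O(Q_0)$.

Now $s_P$ is an affine function, with slope $2/(1-\eps)$, of the sum of the squared cluster proportions of $\A_P$. Exchanging an index $a$ of class 1 with an index $b$ of class 2 changes that sum by $2(x_a-x_b)/k+O(\beta+\|x\|^2)$. Since $\sum_ax_a=-\beta$, we obtain $\|x\|=O(\|t\|+\beta)$. Hence $\beta+\|x\|^2=O(Q_0)$, which bounds $\Delta^2$.

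Finally, $H$ is a smooth function of $(\nu,\eps)$ near $(\nu^*,0)$. On the simplex $\beta=0$ it is invariant under permutations of the indices, so it is stationary there at $\nu^*$. Therefore $H(\nu,\eps)-H(\nu^*,\eps)=O(\beta+\|x\|^2)=O(Q_0)$.

\emph{Step 3.} Fix $\Delta_0>0$ such that Step 2 applies for $\Delta\leq\Delta_0$. In that range, a large $L$ gives $F_0\geq-h(\eps)+\Lambda\Delta^2$. By Step 1 there is $\delta'>0$ such that, for $\Delta>\Delta_0$ and large $n$, either $Q_0\geq\delta'$ or $H\geq H^*+\delta'$. As $H\geq0$, a large $L$ then gives $F_0\geq\delta'/\rho$, and we take $\delta=\delta'/\rho$.
\end{proof}

The next task is to cancel $h(\eps)$ up to order $\eps^4$. A \emph{$j$-detachment} of a clustering is obtained by turning $j$ objects of its smallest cluster into singletons. Fix $P\in\PP_q$. Let $P'$ arise from $P$ by exchanging an index of class 2 with one of class 3, and let $P''$ arise from $P$ by exchanging the whole of class 1 with $q+1$ indices of class 2. Write $\A,\A',\A''$ for $\A_P,\A_{P'},\A_{P''}$.

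\begin{lemma}\label{lem5}
There are $\eta>0$ and a weighted index $F$ of the $\A_P$ and finitely many further clusterings of fixed sizes, among them $\Y,\Y',\Y''$, such that for all large $n$:
\begin{itemize}
\item[(i)] $F\geq-2\eta\eps^4$;
\item[(ii)] if $F<0$, then $\Delta=0$ and $\Y,\Y',\Y''$ are $33$-detachments of $\A,\A',\A''$, respectively;
\item[(iii)] whenever the conclusion of (ii) holds, the remaining clusterings can be chosen so that $F=-\eta\eps^4+O(\eps^5)$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: two families of expansions.} Suppose that $\Delta=0$, and put $x=j\eps$. A $j$-detachment of $\A$ separates a proportion
$$u_j=\frac{v(x)-x\eps}{1-\eps},\qquad v(x)=1-p+2\alpha x-x^2,$$
of the pairs. With $\Psi(a,b)=1/(a+b-2ab)$, its ARD from $\A$ is $f_j(\eps)=(u_j-u_0)\Psi(u_0,u_j)$. Thus $f_j(\eps)=f(j\eps,\eps)$ for a rational function $f$ that is regular at the origin.

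Call four detachments $\C_0,\C_1,\C_1',\C_2$ \emph{nested} if their detached sets are $Z$, $Z\cup\{y\}$, $Z\cup\{y'\}$ and $Z\cup\{y,y'\}$, for distinct $y,y'\notin Z$. Let $g_j(\eps)$ be the penalty of $\C_0-\C_1-\C_1'+\C_2$ when $|Z|=j$. With $d_1=u_{j+1}-u_j$ and $d_2=u_{j+2}-u_{j+1}=d_1-1/N$,
\begin{align*}
g_j(\eps)/2={}&2d_1\Psi(u_j,u_{j+1})+2d_2\Psi(u_{j+1},u_{j+2})\\
&-(d_1+d_2)\Psi(u_j,u_{j+2})-2d_2\Psi(u_{j+1},u_{j+1}).
\end{align*}
Regard this as a function of $(x,\eps)$ and expand $\Psi$ at $(u_{j+1},u_{j+1})$. The constant term contributes $\Psi(u_{j+1},u_{j+1})/N$, the linear terms a multiple of $d_2^2-d_1^2=O(\eps^3)$, and the rest $O(\eps^3)$. Hence $g_j(\eps)=\eps^2g(j\eps,\eps)$, where $g$ is rational and regular at the origin, and $g(x,0)=2/[v(x)\{1-v(x)\}]$.

At the limiting values $\alpha=p=1/6$, with $x=y/6$ and $t=2y-y^2$, we find
\begin{align*}
f(x,0)&=\frac{t}{10-2t/3}=\frac y5-\frac{11y^2}{150}-\frac{26y^3}{1125}+\cdots,\\
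g(x,0)&=\frac{2592}{(30+t)(6-t)}=\frac{72}5\Big(1+\frac{4y}{15}-\frac{y^2}{25}+\cdots\Big).
\end{align*}
These six signs persist for large $q$. The coefficient of $\eps^l$ in $f_j$ is a polynomial in $j$ of degree at most $l$, whose coefficient of $j^l$ is that of $x^l$ in $f(x,0)$. The same holds for $g_j$, with degree $l-2$ in place of $l$.

\emph{Step 2: choice of the weights.} Let $\tau(\cdot)\in\mathbb Q^4$ be the vector of coefficients of $\eps,\dots,\eps^4$. We claim that the vectors $\tau(f_j)$, $\tau(g_j)$ for $j\geq1$, $-\tau(h)$ and $\tau(\eps^4)$ generate $\mathbb R^4$ as a convex cone. Otherwise some nonzero $(\ell_1,\dots,\ell_4)$ has a nonnegative inner product with all of them. The vector $\tau(\eps^4)$ gives $\ell_4\geq0$, while $\tau(g_j)$ with $j\to\infty$ gives $\ell_4\leq0$. Then $\tau(g_j)$ and $\tau(f_j)$ with $j\to\infty$ give opposite inequalities for $\ell_3$, and next for $\ell_2$. Finally $\tau(f_j)$ and $-\tau(h)$ give $\ell_1=0$, a contradiction.

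Finitely many of the vectors already generate $\mathbb R^4$, and any finite collection containing those has a linear dependence with positive rational coefficients. So there are $J\geq33$ and positive rationals $\lambda_j,\mu_j,\eta$ with
\begin{equation}\label{eq:match}
\sum_{j=1}^{J+2}\lambda_jf_j(\eps)+\sum_{j=1}^J\mu_jg_j(\eps)-h(\eps)=-\eta\eps^4+O(\eps^5).
\end{equation}

For each $j\leq J$, introduce four new clusterings $\C_0,\C_1,\C_1',\C_2$ of sizes $j+6,j+7,j+7,j+8$, call $\A$ their \emph{parent}, and let $Q_j$ be the penalty of $\C_0-\C_1-\C_1'+\C_2$. Introduce also $\Y,\Y',\Y''$, of size 39, with parents $\A,\A',\A''$. Let $D_j$ be the mean ARD between the new clusterings of size $j+6$ and their parents, and define
$$F=F_0+\sum_{j=1}^{J+2}\lambda_jD_j+\sum_{j=1}^J\mu_jQ_j,$$
with $\Lambda$ to be chosen below. Taking nested detachments in each quadruple gives (iii).

\emph{Step 3: terms of order $\eps$.} Suppose that $F<0$ and $n\to\infty$. By Lemma~\ref{lem4}, $\Delta\to0$ and every new clustering is at Rand distance $O(\eps)$ from its parent. Let $\C$ be one of size $j+6$. In each cluster of the parent, call its largest intersection with a cluster of $\C$ the main part, and call the other objects strays. Only $O(n)$ pairs are discordant, so there are $O(1)$ strays, and the six main parts lie in different clusters of $\C$. Hence there are at least $j$ strays. A stray from the $i$th smallest cluster accounts for $(\alpha_i+o(1))n$ discordant pairs.

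If there are exactly $j$ strays, all from the smallest cluster, then $\C$ is a $j$-detachment and its ARD from the parent is $f_j(\eps)+o(\eps)$. Otherwise at least $(j\alpha+1/k-o(1))n$ pairs are discordant, and the ARD exceeds $f_j(\eps)$ by a fixed positive multiple of $\eps$. Since $\sum_j\lambda_jf_j-h=O(\eps^2)$ and $Q_j\geq0$, this would make $F$ positive. So every new clustering is a detachment of its parent.

\emph{Step 4: terms of higher order.} In the $j$th quadruple, let $Z_0,Z_1,Z_1',Z_2$ be the detached sets, put $U=K_{\C_0}-K_{\C_1}-K_{\C_1'}+K_{\C_2}$, and let $T$ be the sum of $U^2$ over all pairs. The sum of $U$ is 1, so $T\geq1$ and $\Var U=T/N-1/N^2$. If $T\geq2$, then (\ref{eq:exp}) with $D=O(\eps)$ gives $Q_j\geq(2-o(1))g_j(\eps)\geq g_j(\eps)$.

If $T=1$, the quadruple is nested. Indeed, $1_{Z_0}+1_{Z_2}=1_{Z_1}+1_{Z_1'}$, since otherwise $T$ would be of order $n$. So an object that belongs to some but not all of the four sets belongs to exactly two: $(Z_2,Z_1)$, $(Z_0,Z_1')$, $(Z_2,Z_1')$ or $(Z_0,Z_1)$. By the cardinalities of the sets, these four kinds have $a+1$, $a$, $b+1$ and $b$ objects, for some $a,b\geq0$. We have $|U|=1$ between each of the first two kinds and each of the last two. Thus $T\geq(2a+1)(2b+1)$, and $a=b=0$.

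The ARD of a detachment and the penalty of a nested quadruple are given by the formulas of Step 1, with $\alpha$ and $p$ replaced by the smallest cluster proportion and the sum of squared cluster proportions of the parent. These formulas are smooth and vanish at $\eps=0$, so the replacement changes them by $O(\eps\Delta)$. By (\ref{eq:match}),
$$F\geq-\eta\eps^4+O(\eps^5)+\Lambda\Delta^2-C\eps\Delta,$$
where $C>0$ does not depend on $\Lambda$. Choose $\Lambda=2Ck$. If $\Delta\neq0$, then $\Delta\geq\eps/k$, and the last two terms add up to at least $C\eps^2/k$, contradicting $F<0$. Hence $\Delta=0$, and (i) and (ii) follow.
\end{proof}

The main result can now be proved. We use the theorem of Davis, Putnam, Robinson and Matiyasevich \citep{M70}: for every recursively enumerable set $E$ of positive integers there is an integer polynomial $G$ such that $z\in E$ if and only if $G(z,\mathbf y)=0$ for some vector $\mathbf y$ of positive integers.

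\begin{proof}[Proof of Theorem \ref{thm1}]
\emph{Step 1: the equations.} All variables are positive integers. Start from $G(x_0,\mathbf y)=0$, and for part (a) add the equation $2x_2+3x_0=3x_0^2$, which says that $x_2=3\binom{x_0}2$. Introducing variables for intermediate products makes all the equations at most quadratic. Make them homogeneous of degree two with a variable $x_1$, called the \emph{unit}. Each equation now reads
\begin{equation}\label{eq:sys}
\sum_i\gamma_ix_{a_i}x_{b_i}=0,
\end{equation}
with nonzero integers $\gamma_i$. We may assume that $a_i\neq b_i$ and
\begin{equation}\label{eq:sep}
|\gamma_i|>2\sum_{l<i}|\gamma_l|\quad\text{for all }i.
\end{equation}
To achieve this, take a new variable $t$. In the $i$th term replace $x_{a_i}$ with $x'/M_i$, where $x'$ is a new variable subject to $x't-M_ix_{a_i}t=0$. Choose the integers $M_i\geq3$ to decrease rapidly with $i$, and clear denominators. For part (b), add the equation $x_0t-zx_1t=0$. All the added equations satisfy (\ref{eq:sep}).

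In both parts, $z\in E$ if and only if the system has a solution with $x_1=1$ and $x_0=z$. Take 33 disjoint copies of the system. From now on the indices are the variables of these copies and two extra indices $d,d'$, the set $\PP$ consists of all their partitions, and $W$ is the corresponding space. In $P_0$ only $d$ and $d'$ are merged. In $P_1$ the 33 units and $d,d'$ are singletons, and all other indices form one class.

\emph{Step 2: the weighted index.} To the clusterings of Lemma~\ref{lem5} add a clustering $\B_P$ of size $|P|+6$ for each $P\in\PP$, where $|P|$ is the number of classes. Write $\B=\B_{P_0}$, and write $\B_{ab}$ for the clustering labelled by $P_0$ with $a$ and $b$ merged. Add $\B'$, $\B'_{ab}$ and $\B''$, with the sizes of $\B$, $\B_{ab}$ and $\B_{P_1}$, respectively. Consider the relations
\begin{itemize}
\item[(R1)] $\sum_Pc_P\B_P$, for $c$ in an integer basis of $W^\perp$;
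\item[(R2)] $\B-\B'-\Y+\Y'$ and $\B_{P_1}-\B''-\Y+\Y''$;
\item[(R3)] $\sum_i\gamma_i(\B_{a_ib_i}-\B-\B'_{a_ib_i}+\B')$, for each equation (\ref{eq:sys}) of each copy.
\end{itemize}

In part (a) the value of $z$ has to enter through the sizes. Let $r$ be the size of $\B$, and let $P^j$ be the partition into two classes that isolates the variable $x_0$ of the $j$th copy. Add clusterings $\D_j$ and $\D_j'$ of size $r+z-1$, $\D_j^*$ of size $z+7$, and $\D_{jl}$ of size $r+2z-2$ for $l\neq j$. Add also the relations
\begin{itemize}
\item[(R4)] $\D_j-\D_j^*-\B+\B_{P^j}$ and $\D_j-\D_{jl}-\B+\D_l$;
\item[(R5)] $(\B_{12}-\B-\B'_{12}+\B')+3(\D_j-\B-\D_j'+\B')$, where the indices $1,2$ are the variables $x_1,x_2$ of the $j$th copy.
\end{itemize}

When the conclusion of Lemma~\ref{lem5}(ii) holds, $\zeta=K_\Y-K_{\Y'}$ has mean zero and is nonzero on a fixed positive proportion of the pairs. Choose constants $n_0$ and $c_0\in(0,1]$ such that, for $n>n_0$, Lemma~\ref{lem5} applies and $\Var\zeta\geq c_0$ in that situation. Add one last clustering, which gets weight zero, whose size is $n_0$ plus the product of all the other sizes. It ensures that $n>n_0$ and that the other clusterings have twins. With an integer $L'\geq2\eta/c_0$, define
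$$F_z=F+L'\sum_RQ(R),$$
where the sum is over the listed relations. After multiplication by a fixed positive integer, the weights and sizes have the form required in (a) or (b).

\emph{Step 3: if $F_z<0$, then $z\in E$.} In this case $F<0$, so Lemma~\ref{lem5}(ii) applies, and by Lemma~\ref{lem5}(i) each relation has $Q(R)<c_0/N^2$. By the term $l=0$ in (\ref{eq:Q}), its function $\sum_ic_iK_i$ is constant. It vanishes on twins, so it is identically zero.

By (R1), all the patterns of $(\B_P)$ lie in $W$. For a set $S$ of indices, let $P(S)$ merge $S$ and nothing else. The number of clusters of $\B_{P(S)}$ is an affine function of $|S|$, except that it is smaller by one at $S=\varnothing$. Its sum over $S$ with signs $(-1)^{|S|}$ is therefore $-1$. A component that omits some index contributes zero to this sum. So some component involves all the indices, and by Lemma~\ref{lem3} it is a frame. Let $x_a$ be the cardinality of its atom labelled $a$.

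This frame contains $|P|$ clusters of $\B_P$, so the other components contain six in total. Each of them involves at most three indices, or is a frame and has as many clusters as indices when $P$ consists of singletons. Together they involve at most 18 indices. Discard the copies, at most 18, that contain one of these.

The 33 singletons of $\Y$ are not clusters of $\Y''$, because the smallest clusters of $\A$ and $\A''$ are disjoint. By (R2) and Lemma~\ref{lem1}, they are clusters of $\B_{P_1}$. At most six lie outside the frame and at most two are the atoms $d,d'$, so at least 25 are atoms of units. Discard the copies, at most 8, in which $x_1\neq1$.

In part (a), (R4) and Lemma~\ref{lem1} show that $\D_j$ has all the clusters of $\B$ in the frame, except possibly the atom of the $j$th variable $x_0$. They also show that each of the six other clusters of $\B$ is missing from at most one $\D_j$. Discard those copies, at most 6. For any other copy, $\D_j$ arises from $\B$ by splitting the atom of $x_0$, and by its size there are exactly $z$ parts.

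Since $18+8+6<33$, some copy remains. Consider one of its relations (R3), and put $U_i=K_{\B_{a_ib_i}}-K_\B$ and $U_i'=K_{\B'_{a_ib_i}}-K_{\B'}$. We have $\sum_i\gamma_i(U_i-U_i')=0$, where the $U_i-U_i'$ are integers of absolute value at most 2. By (\ref{eq:sep}), $U_i=U_i'$ for all $i$. Together with (R2), this gives
$$K_{\B_{a_ib_i}}-K_{\B'_{a_ib_i}}=K_\B-K_{\B'}=\zeta.$$
As $\mathbb E\zeta=0$, each of these primed clusterings has the same value of $s$ as its unprimed version. The term $l=1$ in (\ref{eq:Q}) is therefore
$$16\,\Var\zeta\,\Big(\sum_i\gamma_i\mathbb EU_i\Big)^2.$$
No component other than the frame involves $a_i$ or $b_i$, so $N\,\mathbb EU_i=x_{a_i}x_{b_i}$. The displayed term is smaller than $c_0/N^2$, so the integer $\sum_i\gamma_ix_{a_i}x_{b_i}$ is zero.

The cardinalities of the atoms thus solve the system, with $x_1=1$. In part (b) the system includes $x_0=z$. In part (a), the same argument applied to (R5) shows that $\D_j$ separates $x_1x_2/3=\binom{x_0}2$ pairs in the atom of $x_0$. Its $z$ parts are then singletons, so again $x_0=z$. Hence $z\in E$.

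\emph{Step 4: the converse.} Give the variables of all the copies any positive integer values with $x_1=1$ and $x_0=z$. Put $x_d=1$, and let $x_{d'}$ be the sum of $x_ax_b$ over the index pairs in the large class of $P_1$.

For a large integer $y$ to be specified, take $n=ky$ and a configuration as in Lemma~\ref{lem5}(iii), in which $\Y$ and $\Y'$ detach the same 33 objects. Let $S_1,\dots,S_6$ be the clusters of $\A$, with $|S_i|=(q+i)y$. Use the 33 detached objects as the atoms of the units, and choose disjoint atoms of cardinalities $x_a$ in $S_4\cup S_5\cup S_6$ for the other indices. Let $\B_P$ group the atoms according to $P$. Its six further clusters, the same for all $P$, are the rest of $S_1$, the sets $S_2$ and $S_3$, and three clusters of cardinalities $(q+i)y+\beta_i$, $i=4,5,6$, that partition the rest of $S_4\cup S_5\cup S_6$.

Let $\sigma_1$ and $\sigma_2$ be the sum and the sum of squares of the cardinalities of the clusters of $\B$ formed by the atoms other than the units. Choose integers such that
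$$\sum_{i=4}^6\beta_i=-\sigma_1,\qquad\sum_{i=4}^6(q+i)\beta_i=-1,\qquad2y=\sigma_2+\sum_{i=4}^6\beta_i^2.$$
The first two equations are solvable because the $q+i$ are consecutive, and the right side of the third is then even because $\sigma_1\equiv\sigma_2\pmod2$. Adding multiples of $(1,-2,1)$ to $(\beta_4,\beta_5,\beta_6)$ makes $y$ arbitrarily large with $\beta_i=O(y^{1/2})$, so the three cardinalities are positive. The equations ensure that $\B$ has $n$ objects and the same sum of squared cluster cardinalities as $\Y$. By the choice of $x_{d'}$, so does $\B_{P_1}$.

In part (a), obtain $\D_j$ from $\B$, and $\D_j^*$ from $\B_{P^j}$, by splitting the atom of the $j$th variable $x_0$ into singletons. Obtain $\D_{jl}$ from $\B$ by doing so for both copies $j$ and $l$. In both parts, obtain $\B'$, $\B'_{ab}$ and (when present) $\D'_j$ from their unprimed versions by replacing $S_2,S_3$ with the corresponding clusters of $\Y'$. Obtain $\B''$ from $\B_{P_1}$ by partitioning $S_1\cup S_2$ as $\Y''$ does. All the sizes are as prescribed, and $\sum_ic_iK_i=0$ for every relation.

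The relations (R2) have penalty zero, since their clusterings share one value of $s$. In (R1) and (R4), all the clusterings differ from $\B$ on a bounded number of pairs and $\sum_ic_is_i=0$, so (\ref{eq:exp}) with $D=O(\eps^2)$ gives a penalty $O(\eps^6)$. For (R3), the vector $\sum_ic_i\phi(\C_i)$ equals
$$2\zeta\otimes\sum_i\gamma_i\big\{\kappa(s_\B+2x_{a_i}x_{b_i}/N)-\kappa(s_\B)\big\}.$$
Its norm is always $O(\eps^2)$, and it is $O(\eps^4)$ if (\ref{eq:sys}) holds. The same applies to (R5), with the equation $x_1x_2-3\binom z2=0$.

Thus $F_z=O(\eps^4)$ as $y\to\infty$, so the infimum is at most zero for every $z$. By Step 3, it equals zero if $z\notin E$. If $z\in E$, use a solution of the system in every copy. Then $F_z=-\eta\eps^4+O(\eps^5)<0$ for infinitely many $n$. Since $F_z\geq-2\eta\eps^4$ always, only finitely many $n$ can come close to the negative infimum, which is therefore attained.
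\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Describe the clusterings by their $r_1\times\dots\times r_m$ contingency table. The conditions on the sizes are linear inequalities in its entries. A weighted Rand index, multiplied by $n(n-1)$ and by a common denominator of the weights, is a quadratic polynomial in the entries with integer coefficients. Whether such a polynomial is at most $-1$ at some integer point of a rational polyhedron is decidable, and in fact belongs to NP \citep{DDM17}. A weighted population ARI is a rational function of the cell probabilities. Its lower bounds are therefore statements in the first-order theory of the real field, which is decidable \citep{T51}.

For the last assertion, let $r=\max_ir_i$. For two clusterings, let $\ARD_\infty$ and $u,v\leq1-1/r$ be the population versions of $\ARD$, $u_\C$ and $u_\D$, evaluated at the relative frequencies. By (\ref{eq:ard}),
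$$0\leq\ARD-\ARD_\infty=\frac{\ARD}{n-1}\cdot\frac{2uv}{u+v-2uv}\leq\frac{2(r-1)}{n-1},$$
because $\ARD\leq2$ by Theorem~\ref{thm2}. Let $M_\infty$ be the population infimum, which can be approximated by bisection. Rational tables are dense and can be replicated, so $M(\mathbf w;\mathbf r)\leq M_\infty$. Hence, for any $n_1>r$, the smaller of $M_\infty$ and the minimum over $n\leq n_1$ differs from $M(\mathbf w;\mathbf r)$ by at most $2(r-1)\sum_{i<j}|w_{ij}|/n_1$.
\end{proof}

\end{document}
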